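# Effective Theory of Token Order in Bidirectional Transformers with Small Positional Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a wide Transformer learns token order when its positional embedding has a small initial variance $\gamma$ and a learning-rate factor $\Lambda\le1$. We treat bidirectional pre-normalized GELU networks with a mean-pooled scalar output, at fixed depth, head dimension, sequence length and vocabulary. On functions that need the positions of exactly $k\ge 1$ tokens, the neural tangent kernel is of order $\gamma^{k-1}(\gamma+\Lambda)$. Once the width exceeds a power of $1/\gamma$, gradient flow on the square loss fits such functions in a time of the inverse order. The neural-tangent scaling of the positional learning rate therefore saves exactly one power of $\gamma$. At $\gamma=0$ its kernel sees the position of only one token at a time.

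# I. Theoretical Foundations

> *More than meets the eye.* (The Transformers theme song)

A bidirectional Transformer learns about the order of its tokens only through its positional embedding. In the effective theory of Dinan, Yaida and Zhang [1], this embedding has two hyperparameters: an initial variance $C_{\rm PE}\equiv\gamma$ and a learning-rate factor $\Lambda_{\rm PE}\equiv\Lambda$. They trace the gains of their Vision Transformers to raising its learning rate by a factor of the width. They leave the variance at $(0.02)^2$, on the grounds that the embedding is a kind of bias and could even start at zero.

That reasoning is correct for the size of signals. However, this particular bias is also the only thing that breaks the permutation symmetry of the network. If the breaking starts out small, which functions of token order can be learned, and how fast? Can a large learning rate make up for a small variance?

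Say that a function has level at most $k$ if it is a sum of terms that each look at the multiset of tokens and at $k$ positions. For the GELU networks specified in §0 and for small $\gamma$, we'll show that level $k\geq1$ comes with the rate

$$\omega_k=\gamma^{k-1}(\gamma+\Lambda).\tag{1}$$

We prove matching upper and lower bounds for the infinite-width kernel, and also for the gradient-flow training time at widths polynomial in $1/\gamma$. For example, detecting that one token follows another on a cycle is a level-two task. It takes time of order $\gamma^{-2}$ if the embedding shares the learning rate of the bulk weights, and time of order $\gamma^{-1}$ under the neural-tangent scaling. The learning rate can replace one factor of the variance, and no more.

The closest earlier work is by Lavie, Gur-Ari and Ringel [2]. They decompose Transformer kernels under the symmetric group and bound each eigenvalue from above by the inverse dimension of its representation. Their bounds concern the sequence length, whereas we determine the dependence on the two positional hyperparameters from both sides. Nondegeneracy results for attention kernels appear in [3,4]. Ito et al. [5] study the initial scale of the embedding experimentally, and Cirrincione [6] studies the geometry of the trained embedding. The infinite-width limits themselves are known [1,7,8]. A ladder of eigenvalues produced by Taylor expansion is familiar from the flat limit of kernel matrices [9,10]. Our task is to identify the ladder for a Transformer, show that no direction is missing from any rung, and carry it over to the nonlinear network.

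We set up notation in §0, determine the kernels in §1, and control finite-width networks in §2. Part II turns these results into training times. Appendix A shows that the activation matters: in the ReLU kernel, all levels $k\ge2$ share the rate $\sqrt\gamma$.

## 0. A Crash Course on Transformers and Token Order

### A. Network

Fix a length $T\ge2$ and a finite vocabulary $\mathcal V\subset\mathbb R^d$ of nonzero, pairwise non-proportional vectors, such as one-hot words or generic image patches. Inputs are sequences $x\in\mathcal X=\mathcal V^T$. The network of width $n$ is

$$\begin{aligned}
z^{(1)}_t&=W^{\rm stem}x_t+\sqrt\gamma\,\beta_t+\sqrt\Lambda\,b_t,\\
s^{(\ell)}_t&=\mathrm{LN}(z^{(\ell)}_t),\qquad z^{(\ell+1)}=z^{(\ell)}+\mathrm R^{(\ell+1)}(s^{(\ell)}),\\
f(x)&=\frac1{T\sqrt n}\sum_{t}W^{\rm head}\cdot s^{(L-1)}_t .
\end{aligned}\tag{2}$$

Here $\mathrm{LN}(z)=z^\circ/\sqrt{|z^\circ|^2/n+\epsilon}$, where $z^\circ$ is $z$ with its coordinate mean removed and $\epsilon>0$ is fixed. The residual paths alternate between multi-head self-attention and multilayer perceptron (MLP) blocks. Attention comes first, and there is at least one block of each type.

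Both types of block apply a weight matrix, a layer of identical *units*, and another weight matrix. A unit receives an array $w$ of preactivations with one row per token, and returns $\psi_t(w)$ for each token.

- An MLP block has $Mn$ units with $\psi_t=\sigma(w_t)$, where $\sigma$ is GELU.
- An attention block has $n/C$ units, the heads. Each has $w_t=(q_t,k_t,v_t)\in\mathbb R^{3C}$ and $\psi_t=\sum_r\Omega_{tr}v_r$, where $\Omega_{tr}$ is the softmax over all $r$ of $q_t\cdot k_r/\sqrt C$.

The numbers $M$ and $C$ are fixed. In both cases $\psi$ is permutation equivariant and smooth, grows at most linearly, and has polynomially bounded derivatives.

Each bulk weight matrix is written $W/\sqrt{\texttt{fan\_in}}$. The entries of these $W$, and of $W^{\rm stem}$, $W^{\rm head}$ and $\beta_t$, start as independent standard Gaussians, while $b_t$ starts at zero. The parameter vector $\theta$ contains everything except the frozen $\beta_t$. Plain gradient descent on $\theta$ is then the neural-tangent scaling of [1], with $C_{\rm PE}=\gamma$, $\Lambda_{\rm PE}=\Lambda$, and the other order-one hyperparameters set to one.

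We always take $\gamma,\Lambda\in[0,1]$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\mathcal V,T,L,M,C,\epsilon$, but never on $n,\gamma,\Lambda$. Between symmetric matrices, these inequalities compare quadratic forms.

### B. Kernels

Write $i=(x,t)$ and $j=(x',t')$. The infinite-width kernels start from

$$G^{(1)}_{ij}=x_t\cdot x'_{t'}+\gamma\delta_{tt'},\qquad\Theta^{(1)}_{ij}=x_t\cdot x'_{t'}+\Lambda\delta_{tt'}.\tag{3}$$

At block $\ell$, put

$$N_i=(G^{(\ell)}_{ii}+\epsilon)^{-1/2},\qquad F_{ij}=N_iN_jG^{(\ell)}_{ij},\qquad S_{ij}=N_iN_j\big(G^{(\ell)}_{ij}+\Theta^{(\ell)}_{ij}\big).$$

Let $(w,w')$ be centered Gaussian preactivations of one unit on $(x,x')$, with independent columns of covariance $F$. Let $(\dot w,\dot w')$ be an independent array of the same kind with covariance $S$. Writing $\langle\cdot,\cdot\rangle$ for the product averaged over a unit's output channels,

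$$\begin{aligned}
G^{(\ell+1)}_{ij}&=G^{(\ell)}_{ij}+\Psi_{ij},\qquad\Psi_{ij}=\mathbb E\langle\psi_t(w),\psi_{t'}(w')\rangle,\\
\Theta^{(\ell+1)}_{ij}&=\Theta^{(\ell)}_{ij}+\Psi_{ij}+\mathbb E\langle D\psi_t(w)\dot w,\;D\psi_{t'}(w')\dot w'\rangle .
\end{aligned}\tag{4}$$

Every added term is positive semidefinite. The output covariance and the neural tangent kernel are

$$G(x,x')=\frac1{T^2}\sum_{t,t'}F^{(L-1)}_{ij},\qquad\Theta(x,x')=\frac1{T^2}\sum_{t,t'}S^{(L-1)}_{ij}.\tag{5}$$

These are the recursions of [1] with the head dimension kept finite. Convergence to them is proved in §2.

We'll use Price's formula [11]. Let $\Sigma(u)$ be a smooth curve of possibly singular covariance matrices, and let $g$ be smooth with polynomially bounded derivatives. Then

$$\frac d{du}\mathbb E_{\Sigma(u)}[g]=\frac12\sum_{a,c}\Sigma'_{ac}(u)\,\mathbb E_{\Sigma(u)}[\partial_a\partial_cg].\tag{6}$$

### C. Levels

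The *bag* of $x$ is its multiset of tokens. A *monomial of degree $k$* is a function

$$\chi(x)=\mathbf 1[\mathrm{bag}(x)=B]\prod_{a=1}^k\mathbf 1[x_{r_a}=v_a],\tag{7}$$

with positions $r_a$ and tokens $v_a\in B$. Let $V_k\subset\mathbb R^{\mathcal X}$ be the span of the monomials of degree at most $k$. Then $V_0$ consists of the order-blind functions, and $V_{T-1}=\mathbb R^{\mathcal X}$. On a bag of distinct tokens, this is the usual degree filtration of the symmetric group [12].

Let $P_k$ be the Euclidean projector onto $V_k$, with $P_{-1}=0$. *Level $k$* is the range of $\Pi_k=P_k-P_{k-1}$.

## 1. Statistics of Kernels, Level by Level

We state the result up front. Put $\omega_0=1$ and define $\omega_k$ for $k\ge1$ by (1), with $0^0=1$.

**Theorem 1.** *For the network of §0 there is $\gamma_0>0$ such that, for all $\gamma\in[0,\gamma_0]$ and $\Lambda\in[0,1]$,*

$$G\asymp\sum_{k=0}^{T-1}\gamma^k\,\Pi_k,\qquad\Theta\asymp\sum_{k=0}^{T-1}\omega_k\,\Pi_k.\tag{8}$$

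*The upper bounds hold for all $\gamma\le1$. In particular, if $\gamma=0$ and $\Lambda>0$, the range of $\Theta$ is exactly $V_1$, whatever the depth.*

The kernels are continuous in $\gamma$, so we may assume $\gamma>0$. Write $D_\gamma=\sum_k\gamma^k\Pi_k$. The recursion is affine in $\Theta^{(\ell)}$, so

$$\Theta=\Theta^{\rm rest}+\Lambda\Theta^{\rm PE},\qquad\Theta^{\rm rest}\succeq G,\qquad\Theta^{\rm PE}\succeq0,$$

where neither piece depends on $\Lambda$. We now go through the network block by block.

### A. Stem Block

Order enters the stem through a single permutation matrix, and we expand in that matrix.

**Lemma 1.** *There are symmetric matrices $A_m,B_m$ with ranges in $V_m$, depending on $\gamma$ but uniformly bounded, such that*

$$G=\sum_{m<T}\gamma^mA_m+O(\gamma^T),\qquad\Theta^{\rm rest}=\sum_{m<T}\gamma^mB_m+O(\gamma^T),$$

$$\Theta^{\rm PE}=\sum_{1\le m<T}m\gamma^{m-1}A_m+O(\gamma^{T-1}).$$

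*Proof.* Fix $x,x'$ and treat them as two separate samples, even if they coincide. In the $2T\times2T$ matrix $G^{(1)}$ of this pair, replace $\gamma$ by $u\in[0,\gamma]$ in the two off-diagonal blocks only. The matrix stays positive semidefinite. Running the recursion defines $G(u)$ and $\Theta^{\rm rest}(u)$, which are the true kernels at $u=\gamma$. The diagonal blocks, and hence all the $N_i$, do not depend on $u$.

List each bag once and for all as $v_1,\dots,v_T$. Choose permutations with $x_{\pi(a)}=v_a$ and $x'_{\pi'(a')}=v'_{a'}$. By equivariance we may index tokens by $a,a'$ instead of by position. The diagonal blocks then depend only on $\gamma$ and the bags, and the off-diagonal block starts from

$$v_a\cdot v'_{a'}+uY_{aa'},\qquad Y_{aa'}=\mathbf 1[\pi(a)=\pi'(a')].$$

Call a smooth function of $u$ *graded* if, for every $m\geq0$:

- its $m$-th derivative is bounded on $[0,\gamma]$, uniformly in $\gamma$;
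- its $m$-th derivative at $u=0$ is a polynomial of degree at most $m$ in $Y$, with coefficients depending only on $\gamma$ and the bags.

Sums and products of graded functions are graded. If the entries of $F$ are graded, then so is $\mathbb E_F[g]$. Indeed, by (6), its $m$-th derivative is a sum of Gaussian expectations multiplied by derivatives of $F$ whose orders add up to $m$.

The last term of (4) equals $\sum_{c,c'}\Gamma_{aa',cc'}S_{cc'}$, where

$$\Gamma_{aa',cc'}=\sum_{\text{columns }p}\mathbb E\big\langle\partial_{w_{cp}}\psi_a(w),\;\partial_{w'_{c'p}}\psi_{a'}(w')\big\rangle .$$

By induction on the block, $G(u)$ and $\Theta^{\rm rest}(u)$ are graded.

Formula (6) also gives $\partial_u\Psi_{aa'}=\sum_{c,c'}\Gamma_{aa',cc'}\partial_uF_{cc'}$. Thus the off-diagonal block of $\partial_uG^{(\ell)}$ obeys the same linear recursion as the coefficient of $\Lambda$ in $\Theta^{(\ell)}$. Both start from $Y$, so

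$$\Theta^{\rm PE}=\partial_uG(u)\big|_{u=\gamma}.\tag{9}$$

The three expansions follow from Taylor's theorem, with $A_m$ and $B_m$ the Taylor coefficients at $u=0$.

It remains to locate their ranges. For fixed $x'$ and $\pi'$, the entry $A_m(x,x')$ is a polynomial of degree at most $m$ in the indicators $\mathbf 1[\pi(a)=t]$. Its value does not depend on which $\pi$ represents $x$, so we may average over all such $\pi$. A nonzero product of indicators reduces to one with distinct labels and distinct positions. Its average is a bag-dependent constant times the corresponding product of the $\mathbf 1[x_t=v_a]$. Hence $A_m(\cdot,x')\in V_m$, and likewise for $B_m$. ∎

Both $|y^\top A_my|$ and $|y^\top B_my|$ are $\lesssim\|P_my\|^2$, so Lemma 1 gives the upper bounds in (8). Also, $\Pi_jA_m\Pi_k=0$ unless $j,k\le m$, and therefore

$$\begin{aligned}
D_\gamma^{-1/2}GD_\gamma^{-1/2}&=\sum_k\Pi_kA_k\Pi_k+O(\sqrt\gamma),\\
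\gamma\,D_\gamma^{-1/2}\Theta^{\rm PE}D_\gamma^{-1/2}&=\sum_kk\,\Pi_kA_k\Pi_k+O(\sqrt\gamma).
\end{aligned}\tag{10}$$

The same blocks appear in both lines. It will therefore suffice to prove nondegeneracy on the forward path.

### B. Multi-Head Self-Attention Block

Next we show that, after the first attention block, a linear functional can read off which token sits at any given position.

Put $\nu=\sqrt\gamma$, let $e_t$ be the standard basis of $\mathbb R^T$, and set

$$\hat s_t=\frac{(x_t,\nu e_t)}{\sqrt{|x_t|^2+\nu^2+\epsilon}}\in\mathbb R^{d+T}.$$

These vectors have Gram matrix $F^{(1)}$. Take independent standard Gaussian matrices $Q,K\in\mathbb R^{C\times(d+T)}$, and form $\Omega$ from $q_t=Q\hat s_t$ and $k_t=K\hat s_t$. Integrating out the values in (4) shows that $F^{(2)}$ is the Gram matrix of

$$\phi_{x,t}(\nu)=N^{(2)}_{x,t}\Big[(x_t,\nu e_t)\oplus\sum_r\Omega_{tr}\hat s_r\Big]\ \in\ \mathbb R^{d+T}\oplus L^2(Q,K;\mathbb R^{d+T}).\tag{11}$$

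This vector is differentiable in $\nu$, because the derivatives of $\Omega$ are bounded by polynomials in $Q,K$. Define the *class* of $(x,t)$ to be the pair $(\mathrm{bag}(x),x_t)$.

**Lemma 2.** *(i) The vector $\phi_{x,t}(0)$ is nonzero and depends only on the class. Different classes give non-proportional vectors.*

*(ii) Fix a class, a token $v$ in its bag, and a position $r$. There is a bounded linear functional $\lambda_{r,v}$, independent of $\nu$, that vanishes on every $\phi_j(0)$ and satisfies*

$$\lambda_{r,v}\big(\phi_{x,t}(\nu)\big)=\nu\,\mathbf 1[x_r=v]+o(\nu)$$

*for all $(x,t)$ in the fixed class.*

*Proof.* Write $\hat v=v/\sqrt{|v|^2+\epsilon}$. At $\nu=0$, let $\xi$ be the first $d$ coordinates of $K^\top Q\hat s_t/\sqrt C$. Since $x_t\ne0$, the law of $\xi$ has full support in $\mathbb R^d$. The second summand in (11) is then $(\nabla\log Z(\xi),0)$, where

$$Z(\xi)=\sum_re^{\xi\cdot\hat x_r}.$$

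This depends only on the class.

Suppose two classes give proportional vectors. The first summands force $x_t=x'_{t'}$, and hence force the two brackets in (11) to be equal. The two functions $\log Z$ then have the same gradient everywhere, and they agree at $\xi=0$. Exponentials with distinct exponents are linearly independent, so the bags agree. This proves (i).

For (ii), the $e_r$ coordinate of the second summand is $\nu\,\Omega_{tr}/\sqrt{|x_r|^2+\nu^2+\epsilon}$. It vanishes at $\nu=0$. On the fixed class it equals $\nu\,\varpi_{x_r}+o(\nu)$ in $L^2$, where

$$\varpi_v=\frac{e^{\xi\cdot\hat v}}{Z(\xi)\sqrt{|v|^2+\epsilon}}.$$

As $v$ runs over the distinct tokens of the bag, these bounded functions are linearly independent. Pair the $e_r$ coordinate with the dual basis element for $v$, and divide by the value of $N^{(2)}$ on the class at $\nu=0$. ∎

### C. Multilayer Perceptron Block

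The first MLP block multiplies these readouts together. The Hermite expansion of its contribution is

$$\Psi_{ij}=\sum_{m\ge0}\frac{h_m(F^{(2)}_{ii})\,h_m(F^{(2)}_{jj})}{m!}\big(F^{(2)}_{ij}\big)^m,\qquad h_m(a)=\mathbb E_{w\sim\mathcal N(0,a)}\big[\sigma^{(m)}(w)\big].\tag{12}$$

Let $p_a$ be the density of $\mathcal N(0,a)$. GELU satisfies $\sigma''=p_1-p_1''$, so for even $m\ge2$,

$$h_m(a)=p_{1+a}^{(m-2)}(0)-p_{1+a}^{(m)}(0).$$

Consecutive even derivatives of a Gaussian at zero have opposite signs. Hence $h_m(a)\ne0$ for all such $m$.

Fix a monomial $\chi$ of degree $k$ as in (7), and a class $\mathfrak c$ with bag $B$. Make a list $\lambda_1,\dots,\lambda_m$ of bounded linear functionals as follows.

1. Include the $k$ functionals $\lambda_{r_a,v_a}$ given by Lemma 2(ii) for $\mathfrak c$.
2. For each other class, include a functional that vanishes on its $\phi(0)$ but not on that of $\mathfrak c$. Lemma 2(i) provides one.
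3. Pad the list with functionals that do not vanish on the $\phi(0)$ of $\mathfrak c$, until $m$ is even and at least two.

The product of these functionals is $O(\nu^{k+1})$ outside $\mathfrak c$. On $\mathfrak c$, it is a nonzero constant times $\nu^k(\chi+o(1))$.

### D. Head Block

Pool this product over tokens to get

$$g_\chi(x)=\frac1T\sum_tN_i^{(L-1)}\,h_m\big(F^{(2)}_{ii}\big)\prod_{a=1}^m\lambda_a(\phi_i),\qquad i=(x,t).$$

The two prefactors converge to nonzero limits that depend only on the class. After rescaling $\lambda_1$, we therefore have

$$g_\chi=\nu^k\big(\chi+o(1)\big).\tag{13}$$

Every term in (12) is positive semidefinite, and the skip connections carry each of them into $G^{(L-1)}$. By Cauchy–Schwarz in the $m$-th tensor power,

$$y^\top Gy\ \ge\ \frac1{m!}\Big\|\frac1T\sum_{i=(x,t)}y(x)\,N^{(L-1)}_i\,h_m\big(F^{(2)}_{ii}\big)\,\phi_i^{\otimes m}\Big\|^2\ \gtrsim\ (y\cdot g_\chi)^2.\tag{14}$$

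For each $k$, choose monomials of degree $k$ whose projections $\Pi_k\chi$ form a basis of level $k$. Let $U$ be the square matrix with columns $D_\gamma^{-1/2}g_\chi$.

The matrix $U$ is bounded, because $g_\chi g_\chi^\top\lesssim G\lesssim D_\gamma$. By (13), the components of a degree-$k$ column on levels below $k$ tend to zero, and its component on level $k$ tends to $\Pi_k\chi$. So, up to $o(1)$, $U$ is block triangular with fixed invertible diagonal blocks. Its inverse is therefore bounded for small $\gamma$. Summing (14) over the columns gives

$$D_\gamma^{-1/2}GD_\gamma^{-1/2}\gtrsim UU^\top\gtrsim I,$$

which is the lower bound on $G$.

The first line of (10) now gives $\Pi_kA_k\Pi_k\gtrsim\Pi_k$. The second line then gives

$$y^\top\Theta^{\rm PE}y\gtrsim\sum_{k\ge1}\gamma^{k-1}\|\Pi_ky\|^2\qquad\text{for }y\perp V_0.$$

For a general $y=y_0+y_\perp$ with $y_0=\Pi_0y$, positivity yields

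$$y^\top\Theta^{\rm PE}y\ge\tfrac12\,y_\perp^\top\Theta^{\rm PE}y_\perp-y_0^\top\Theta^{\rm PE}y_0 .$$

The last term is $O(\|y_0\|^2)$. Finally, use $\Theta\succeq G+c\Lambda\Theta^{\rm PE}$ with a constant $c>0$ small enough that $G$ absorbs this term. This proves Theorem 1. ∎

## 2. Statistics at Finite Width

Let $f_\theta\in\mathbb R^{\mathcal X}$ be the network function and $J(\theta)$ its Jacobian. Write $f_0$ and $J$ for their values at the initialization $\theta_0$. Finite-width errors will be measured by

$$\zeta_n=\frac{(\log n)^\kappa}{\sqrt n}.$$

**Theorem 2.** *Fix $\delta>0$. For the network of §0 there are $\kappa$ and $n_0$ such that, for any $n\ge n_0$ and $\gamma,\Lambda\in[0,1]$, the following holds with probability at least $1-\delta$. For every $1\le k<T$ and every $\theta$ with $R=\|\theta-\theta_0\|\le\sqrt n$,*

$$\operatorname{dist}(f_\theta,V_{k-1})\lesssim\sqrt{\gamma^k+\zeta_n}+R\sqrt{\omega_k+\zeta_n}+\zeta_nR^2.\tag{15}$$

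*The constant may depend on $\delta$.*

The bound holds for all such $\theta$ at once, so it applies to any training data, loss and optimizer. We'll prove that, with the stated probability and for all $\|\Delta\|=R\le\sqrt n$,

$$\|JJ^\top-\Theta\|\le\zeta_n,\qquad\|f_0\|\lesssim1,\qquad\|(1-P_{k-1})f_0\|^2\lesssim\gamma^k+\zeta_n,\tag{16}$$

$$\|f_{\theta_0+\Delta}-f_0-J\Delta\|\le\zeta_nR^2,\tag{17}$$

$$\|J(\theta_0+\Delta)-J\|\le\zeta_n(1+R)^\kappa.\tag{18}$$

By (8) and (16), $\|(1-P_{k-1})J\|^2\lesssim\omega_k+\zeta_n$. Together with (16) and (17), this gives (15). We'll need (18) in Part II.

Estimates of this type are standard for wide networks; see [13] for shallow Transformers. Our use of sup-norm bounds on backpropagated gradients follows Liu, Zhu and Belkin [14]. We give proofs because we need our architecture and uniformity in $\gamma$ and $\Lambda$.

Write $X\prec a$ if there is a $\kappa$ such that $\|X\|_{L^p}\le c_p(\log n)^\kappa a$ for every finite $p$. This relation is stable under sums, products and conditional expectations. By Markov's inequality, finitely many such bounds hold together with probability $1-\delta/2$, up to a power of $\log n$.

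### A. Forward Path

Let $\dot\theta$ be an independent standard Gaussian direction in all parameters except the head, and let dots denote derivatives along it. We claim that at every block

$$\frac{z_i\cdot z_j}n-G^{(\ell)}_{ij},\qquad\frac{\dot z_i\cdot\dot z_j}n-\Theta^{(\ell)}_{ij},\qquad\frac{z_i\cdot\dot z_j}n,\tag{19}$$

and the coordinate means of $z_i$ and $\dot z_i$, are all $\prec n^{-1/2}$. In the stem, the coordinates are independent, and the claim follows from the Marcinkiewicz–Zygmund moment inequality. The induction has three steps.

*Layer normalization.* With $\hat N=(|z^\circ|^2/n+\epsilon)^{-1/2}$, we have

$$s=\hat Nz^\circ,\qquad\dot s=\hat N\big(\dot z^\circ-s\,(s\cdot\dot z^\circ)/n\big).$$

So, up to errors $\prec n^{-1/2}$, the normalized products $s_i\cdot s_j/n$, $\dot s_i\cdot\dot s_j/n$ and $s_i\cdot\dot s_j/n$ equal $F_{ij}$, $S_{ij}-F_{ij}$ and $0$.

*Units.* We have $w=Ws/\sqrt n$ and $\dot w=(W\dot s+\dot Ws)/\sqrt n$. Given the preceding layers, these pairs are Gaussian and independent across units. Their column covariance differs from $F\oplus S$ by $\prec n^{-1/2}$. Averages over units of $\langle\psi,\psi\rangle$, $\langle\dot\psi,\dot\psi\rangle$ and $\langle\psi,\dot\psi\rangle$ differ from their conditional means by $\prec n^{-1/2}$, by the same moment inequality. Integrating (6) along a segment replaces the covariance by $F\oplus S$ at the same cost. The resulting means are $\Psi$, the last term of (4), and zero.

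*Output matrix.* The block output and its derivative are $W\psi$ and $W\dot\psi+\dot W\psi$, divided by $\sqrt{\texttt{fan\_in}}$. Given everything before them, their coordinates are independent centered Gaussians. Their normalized Gram matrix concentrates on the increments in (4). Their normalized products with $z$, $\dot z$ and the all-ones vector are $\prec n^{-1/2}$. This proves (19).

Now view the network as a finite graph whose nodes are vectors of dimension $O(n)$. At initialization, every local Jacobian below the head has operator norm $\prec1$:

- For a matrix product, the normalized Gaussian matrix has norm $\prec1$ and its input has norm $\prec\sqrt n$.
- For layer normalization, the map $y\mapsto y/\sqrt{|y|^2+\epsilon}$ has dimension-free derivative bounds. Thus $\|D\,\mathrm{LN}\|\lesssim1$ and $\|D^2\mathrm{LN}\|\lesssim n^{-1/2}$ everywhere.
- For a layer of units, $\|w\|_\infty\prec1$, because each coordinate is conditionally Gaussian with variance at most one.

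Let $\bar s_x$ be the pooled final signal and $\mathcal A_x$ its Jacobian in the parameters, so that $\|\mathcal A_x\|\prec1$. Then

$$(JJ^\top)_{xx'}=\frac{\bar s_x\cdot\bar s_{x'}}n+\frac{W^{\rm head}\cdot\mathcal A_x\mathcal A_{x'}^\top W^{\rm head}}n .$$

The Gaussian quadratic form differs from $\operatorname{tr}(\mathcal A_x\mathcal A_{x'}^\top)/n$ by $\prec n^{-1/2}$, since $\|\mathcal A_x\mathcal A_{x'}^\top\|_F\prec\sqrt n$. This trace is $\mathbb E_{\dot\theta}[\dot{\bar s}_x\cdot\dot{\bar s}_{x'}]/n$, so (19) gives the first part of (16).

Similarly, $\mathbb E[f_0f_0^\top]=G+O(\zeta_n)$. The upper bound in (8) and Markov's inequality give the other two parts with probability $1-\delta/2$.

### B. Backward Path

The gradient $g$ of $f(x)$ with respect to any hidden node has the form $\mathcal B^\top W^{\rm head}/\sqrt n$. Here $\|\mathcal B\|\prec1$, and $\mathcal B$ is independent of the head. Hence

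$$\|g\|_\infty\prec n^{-1/2},\qquad\|g\|\prec1.\tag{20}$$

We now work on the event where all these bounds hold, and let $\widetilde O$ hide powers of $\log n$. For one unit at its initial value $w$, and for *every* increment $e$,

$$|\psi(w+e)-\psi(w)|=\widetilde O(|e|),\qquad|\psi(w+e)-\psi(w)-D\psi(w)e|=\widetilde O(|e|^2).\tag{21}$$

For $|e|\le1$ this follows from the derivative bounds, and for $|e|>1$ from the linear growth of $\psi$.

Moving the parameters by $\Delta$ changes each normalized bulk matrix by $O(R/\sqrt n)$ in operator norm. By (21) and induction, every node changes by $\widetilde O(R)$ in Euclidean norm when $R\le\sqrt n$.

Write the change of each node as its initial local Jacobian applied to the true changes of its inputs, plus a remainder. Solving this linear recursion gives the exact identity

$$f_{\theta_0+\Delta}(x)-f_0(x)-(J\Delta)(x)=\sum_{\rm nodes}g\cdot\text{remainder},$$

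where $g=1$ at the output node. Linear nodes have no remainder. Layer normalizations and matrix products, including the head, have remainders of Euclidean norm $\widetilde O(R^2/\sqrt n)$. By (21), layers of units have remainders of $\ell^1$ norm $\widetilde O(R^2)$. Pairing these with (20) proves (17).

For (18), subtract the backpropagation recursions at $\theta_0+\Delta$ and at $\theta_0$. If $\mathcal D$ denotes a local Jacobian, each step gives

$$\mathcal D_{\rm new}^\top(g_{\rm new}-g)+(\mathcal D_{\rm new}-\mathcal D)^\top g .$$

Here $\|\mathcal D_{\rm new}\|=\widetilde O((1+R)^c)$ for a constant $c$. The second term is $\widetilde O(R/\sqrt n)$ at matrix products and normalizations.

At a layer of units, $\mathcal D_{\rm new}-\mathcal D$ is block diagonal. A unit that moved by $e$ contributes a block of norm $\widetilde O((1+R)^c|e|)$. The sup-norm bound in (20) therefore makes the second term $\widetilde O((1+R)^{c+1}/\sqrt n)$.

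By induction, every $g$ changes by $\widetilde O((1+R)^{c'}/\sqrt n)$. A bulk weight gradient is a sum over tokens of $g\otimes\text{input}/\sqrt{\texttt{fan\_in}}$, so it obeys a bound of the same form. So do the stem and positional gradients, which are linear in $g$, and the head gradient $\bar s_x/\sqrt n$. Enlarging $\kappa$ proves (18) and completes the proof of Theorem 2. ∎

# II. Practical Applications

We now convert the rates of Part I into training times, first for gradient flow and then for Adam. After that we compare scaling strategies on an example.

Fix any dataset $\mathcal S\subset\mathcal X$ with labels $y\in\mathbb R^{\mathcal S}$. It need not be closed under permutations. The best error achievable with levels up to $k$ is

$$E_k=\min_{h\in V_k}\|h|_{\mathcal S}-y\|.$$

Fix $1\le k<T$ and a tolerance $\eta$ with $E_k<\eta<E_{k-1}$, so that level $k$ is both necessary and sufficient for reaching error $\eta$. Constants may now also depend on $\mathcal S,y,\eta,\delta$.

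## 1. Gradient Flow

Train all of $\theta$ by gradient flow on $\frac12\|f_\theta|_{\mathcal S}-y\|^2$. Let $\tau\le\infty$ be the first time at which $\|f_\theta|_{\mathcal S}-y\|\le\eta$.

**Theorem 3.** *For the network of §0 there are $\gamma_0>0$, $n_0$ and $\kappa'$ such that, for $\gamma\le\gamma_0$, $\Lambda\in[0,1]$ and $n\ge n_0$, with probability at least $1-\delta$,*

$$\tau\gtrsim\frac1{\gamma^{k-1}(\gamma+\Lambda)+\zeta_n}.\tag{22}$$

*If moreover $\gamma>0$ and $n\ge\gamma^{-\kappa'}$, then on the same event*

$$\tau\asymp\frac1{\gamma^{k-1}(\gamma+\Lambda)},\qquad\operatorname{dist}(f_{\theta(\tau)},V_k)\lesssim\sqrt\gamma.\tag{23}$$

The last distance is taken over all sequences, including unseen ones. When it reaches the tolerance, the network thus uses essentially no higher level than the data require. This parallels the minimum-degree bias that Abbe et al. [15] found on the Boolean cube.

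*Proof.* Any $\theta$ with error at most $\eta$ satisfies $\operatorname{dist}(f_\theta,V_{k-1})\ge E_{k-1}-\eta$. For small $\gamma_0$ and large $n_0$, the first term of (15) accounts for at most half of this gap. Hence every such $\theta$ obeys

$$\|\theta-\theta_0\|^2\gtrsim\frac1{\omega_k+\zeta_n},\tag{24}$$

which also holds trivially if $\|\theta-\theta_0\|>\sqrt n$. Along the flow, the integral of the squared speed is at most the initial loss, which is $O(1)$. Cauchy–Schwarz gives $\|\theta(\tau)-\theta_0\|^2\lesssim\tau$, and (22) follows.

For the upper bound we track the distance to a fixed comparator, as in [16]. Increase $n_0$ so that $\zeta_n\le n^{-1/4}\le\gamma^{\kappa'/4}$, and take $\kappa'\ge4T$. Then $\zeta_n\le\gamma\omega_k$, so (22) gives $\tau\gtrsim1/\omega_k$. Since $\Theta\gtrsim\gamma^{T-1}I$, we also have $JJ^\top\succeq\Theta/2$ for small $\gamma_0$.

Choose $y^\star\in V_k$ attaining $E_k$, and set

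$$h=y^\star-P_kf_0\in V_k,\qquad\Delta^\star=J^\top(JJ^\top)^{-1}h .$$

By Theorem 1, $R_\star^2:=\|\Delta^\star\|^2\le2h^\top\Theta^{-1}h\lesssim1/\omega_k$.

Let $\Delta=\theta-\theta_0$. While $\|\Delta-\Delta^\star\|\le R_\star$, estimates (16)–(18) give

$$J(\theta)(\Delta-\Delta^\star)=f_\theta-y^\star+\mathrm{err},\qquad\|\mathrm{err}\|\lesssim\sqrt{\gamma^{k+1}+\zeta_n}+\zeta_n(1+2R_\star)^{\kappa+2}.$$

Because $R_\star\lesssim\gamma^{-k/2}$, a large $\kappa'$ and a small $\gamma_0$ ensure both $2R_\star\le\sqrt n$ and $\|\mathrm{err}\|\le(\eta-E_k)/2$. Put $r=f_\theta|_{\mathcal S}-y$. At any time $s<\tau$ at which $\Delta$ is in this ball,

$$\frac d{ds}\,\frac12\|\Delta-\Delta^\star\|^2=-r\cdot\big[J(\theta)(\Delta-\Delta^\star)\big]_{\mathcal S}\le-\|r\|\Big(\|r\|-\frac{\eta+E_k}2\Big)\le-\frac{\eta(\eta-E_k)}2 .$$

So the flow stays in the ball until $\tau$, and

$$\tau\le \frac{R_\star^2}{\eta(\eta-E_k)}\lesssim\frac1{\omega_k}.$$

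Finally, the distance bound in (23) is trivial for $k=T-1$. Otherwise apply (15) at level $k+1$, using $R\lesssim\omega_k^{-1/2}$ and $\zeta_n\le\omega_{k+1}=\gamma\omega_k$. ∎

## 2. Adam

For a scalar output, the AdamW learning-rate factors of [1] scale as $n^{-1/2}$ in the stem, $n^{-3/2}$ in the bulk and $n^{-1}$ in the head. Give the positional embedding the factor $\widetilde\Lambda n^{-1/2}$, where $\widetilde\Lambda\le1$. All these factors refer to the actual weights, with their normalizations included.

**Corollary.** *Suppose that each step of an optimizer changes every weight by at most a fixed constant times its factor. For small $\gamma$ and large $n$, with probability at least $1-\delta$, the number of steps needed to reach error $\eta$ is*

$$\gtrsim\big(\gamma^k+\widetilde\Lambda^2\gamma^{k-1}+\zeta_n\big)^{-1/2}.$$

*Proof.* Use the coordinates $\theta$ of §0 with $\Lambda=\widetilde\Lambda^2$. A step moves each of the $O(n^2)$ bulk coordinates by $O(1/n)$, and each of the other $O(n)$ coordinates by $O(n^{-1/2})$. It therefore has norm $O(1)$, and (24) applies. ∎

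This covers Adam with a bounded global learning rate, no weight decay, and momentum parameters $\beta_1^2<\beta_2$, since its normalized updates are then bounded by Cauchy–Schwarz. We do not prove a matching upper bound for Adam.

## 3. Comparison of Scaling Strategies

Let $T\ge3$, and let $\mathcal S$ consist of all arrangements of one bag in which two tokens $v$ and $v'$ occur once each. Label a sequence by whether $v'$ immediately follows $v$, with positions read cyclically:

$$y(x)=\sum_{t\bmod T}\mathbf 1[x_t=v]\,\mathbf 1[x_{t+1}=v'].$$

Clearly $E_2=0$. Let $\bar y$ be the mean label. For any token $v''$, cyclic invariance makes $\sum_x(y(x)-\bar y)\mathbf 1[x_t=v'']$ independent of $t$. Its sum over $t$ is zero, so it vanishes. Hence $E_1=E_0>0$.

For $0<\eta<E_1$ and under the hypotheses of (23), Theorem 3 gives the following times.

| Positional learning rate | Level one | This example | Level $k$ |
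|---|---|---|---|
| Same as the bulk weights, $\Lambda=1/n$ | $\gamma^{-1}$ | $\gamma^{-2}$ | $\gamma^{-k}$ |
| Neural-tangent, $\Lambda=1$ | $1$ | $\gamma^{-1}$ | $\gamma^{-(k-1)}$ |

At $\gamma=0$, gradient flow never learns this example, at any width. On the subspace $b_1=\dots=b_T$, the network is constant on $\mathcal S$, and $\nabla_{b_t}f(x)$ depends only on the token $x_t$. By cyclic invariance, all the $b_t$ then receive the same loss gradient, so the flow never leaves the subspace. In particular, (22) need not be tight outside the range of (23), and we do not determine the training time there in general.

These results suggest a control experiment for [1]. Their vision runs raised the positional learning rate at fixed $\gamma$, which is the move from the first row of the table to the second. Their language runs also raised the word-embedding variance from $(0.02)^2$ to $1$, while leaving the positional variance unchanged. This lowered the ratio of the two variances from $1$ to $4\times10^{-4}$. Repeating those runs with $C_{\rm PE}=C_{\rm WE}$ would separate the effect of that ratio from the effect of the learning rates.

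Our theorems do not cover those runs, which use weight decay, moderate widths and, for language, masked decoders and tied embeddings. Nor do we track how our constants grow with $T$ or the vocabulary. A preference for low levels may also be useful in practice: Ito et al. [5] observed that small positional initializations can generalize better.

# Appendix A. Statistics of ReLU Kernels

In the flat limit, kernels of finite smoothness have a truncated ladder of eigenvalues [10]. The same happens here.

**Proposition.** *Replace GELU by ReLU in the infinite-width recursion (3)–(5). For small $\gamma>0$, all $\Lambda\in[0,1]$ and all $y\perp V_1$,*

$$y^\top\Theta y\asymp\sqrt\gamma\,\|y\|^2.$$

*Proof.* The variances $F_{ii}$ are bounded away from zero, since $G^{(\ell)}_{ii}\ge|x_t|^2$. Put $\rho_{ij}=F_{ij}/\sqrt{F_{ii}F_{jj}}$. The arc-cosine formulas [17] show that, for a ReLU block, $\Psi$ is Lipschitz in $F$ and the last term of (4) is $\Gamma_{ij}S_{ij}$, with

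$$\Gamma_{ij}=\frac14+\frac{\arcsin\rho_{ij}}{2\pi}.$$

This function is $\frac12$-Hölder in $\rho_{ij}$. The attention expectations are Lipschitz by (6). Hence each $G^{(\ell)}$ is Lipschitz in $\gamma$, and

$$\Theta=\Theta|_{\gamma=0}+O(\sqrt\gamma).$$

At $\gamma=0$, the matrix $Y$ of Lemma 1 enters only through $\Theta^{(1)}$, so $\Theta|_{\gamma=0}$ is affine in $Y$. Its range thus lies in $V_1$, which gives the upper bound.

For the lower bound, keep only the first MLP block. By positivity and the Schur product theorem, $\Theta^{(L-1)}$ dominates the entrywise product $\Gamma\circ F^{(2)}$. The Taylor coefficients of $\rho\,(\frac14+\frac1{2\pi}\arcsin\rho)$ are nonnegative, and those of even order $m\ge2$ are $\gtrsim m^{-3/2}$. The even orders in $[1/\gamma,2/\gamma]$ therefore have total weight $\gtrsim\sqrt\gamma$. It suffices to show that the entrywise powers satisfy $\rho^{\circ m}\gtrsim I$ for these $m$.

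Let $\mu_i$ be the derivative of $\phi_i/\|\phi_i\|$ at $\nu=0$. Within one class, the $\mu_i$ are distinct: the functionals of Lemma 2(ii) recover $x$, and the first summand of (11) recovers $t$. For $i,j$ in the same class,

$$\rho_{ij}=1-\tfrac\gamma2\|\mu_i-\mu_j\|^2+o(\gamma),\qquad\text{so}\qquad\rho_{ij}^m=e^{-m\gamma\|\mu_i-\mu_j\|^2/2}+o(1).$$

For $i,j$ in different classes, Lemma 2(i) gives $\rho_{ij}^m=o(1)$. Gaussian kernel matrices on distinct points are positive definite, uniformly for $m\gamma\in[1,2]$ by compactness. Hence $\Theta^{(L-1)}\gtrsim\sqrt\gamma\,I$, and pooling by (5) gives $\Theta\gtrsim\sqrt\gamma\,I$. ∎
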